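# Accumulated imbalance of the distributed accelerated descent algorithm under persistent load fluctuations: A boundedness criterion and a sharp two-carrier growth law

Claude

*Autonomous unpublished manuscript*

**Abstract**

The distributed accelerated descent (DAD) algorithm coordinates multi-agent integrated energy systems with general convex operating regions, and it needs no restart when a load changes. This paper asks whether the energy imbalance that it accumulates stays bounded when the loads never stop changing. At least two agents with compact convex regions communicate over a connected graph. Bounded loads and convex costs with bounded subgradients may change arbitrarily in every round, provided that the total load is feasible. First, the worst-case accumulated imbalance is proved to be bounded if and only if every region is a polytope. Second, for two traded energy carriers, the worst case over $T$ rounds is determined up to constants for all regions. It has order $T^{1/3}$ for disks and is always $o(\sqrt T)$, and no smaller rate holds for all regions. Third, with three carriers the order $\sqrt T$ is attained. These lower bounds require only an arbitrarily small load moving back and forth between two agents, while the total load stays fixed on the boundary of the aggregate region. For two carriers, matching bounds under a reserve margin are also given.

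## 1 INTRODUCTION

In a multi-agent integrated energy system (MA-IES), several stakeholders exchange electricity and gas while keeping their costs and operating regions private. For this distributed energy resource coordination (DERC) problem, Kou et al. [1] proposed the DAD algorithm, a primal–dual method related to [2, 3]. They emphasize two features: the local constraints may be general convex sets, and the iteration can continue after a sudden load change. Their $O(1/T)$ guarantee concerns fixed data, and their robustness test contains two jumps, each followed by 600 quiet rounds.

However, actual loads do not wait for convergence. If the iterates are used as set points, the supply–demand mismatch of every round must be absorbed by storage or by an external grid. This raises a question about the two features taken together. *For which operating regions does a finite store suffice under all feasible load fluctuations, and how fast must the store grow otherwise?*

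Existing analyses do not settle this question. Ref. [4] gives rates for fixed data. The initialization-free dynamics of [5] converge again after a change, and [6] treats a varying load for one carrier with box constraints. The standard estimates for multipliers and virtual queues [7, 8] do adapt to DAD. They give an accumulated imbalance of $O(1/\rho)$ under a reserve margin $\rho$, and $O(\sqrt T)$ without one, whatever the shapes of the regions.

The closest results come from other fields. The perceptron cycling theorem [9] and the error diffusion theorem [10] bound an accumulated error for finitely many vectors and for polytopes, respectively. Ref. [11] extends error diffusion and applies it to grid control. Ref. [12] shows that gradient flows of convex functions with finitely many linear pieces have bounded sensitivity to cumulative perturbations. Ref. [13] allows errors in the observed state and constructs particular three-dimensional potentials with unbounded sensitivity. To our knowledge, neither an exact criterion on the regions nor a growth law has been obtained for a distributed allocation algorithm.

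Under Assumption 1 below (compact regions, bounded data and feasible total loads), the contributions are as follows:

1. For any number of carriers, the worst-case imbalance of DAD is bounded exactly when all regions are polytopes. Sufficiency is a networked variant of the principle in [9–13]. Necessity holds for every fixed choice of costs.

2. For the two carriers of [1], the worst case is determined for every horizon and all regions, with constants independent of their shapes. It is always $o(\sqrt T)$. For disks, the bounds $O(\sqrt T)$ and $O(1/\rho)$ are replaced by the exact orders $T^{1/3}$ and $\rho^{-1/2}$.

3. With three carriers, a segment and a truncated cone attain the order $\sqrt T$.

Section 2 states the model. Section 3 proves the results, Section 4 evaluates them in three cases, and Section 5 concludes.

*Notation.* Norms are Euclidean, and $\chi_i$ is the $i$th unit vector of $\mathbb R^n$. The normal cone of $\Omega_i$ at $x$ is $N_i(x)$. The *deficit* of $x\in\Omega_i$ in direction $u$ is
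$$\Delta_i(u,x)=\max_{x'\in\Omega_i}\langle u,x'-x\rangle\ge0 .$$

## 2 DERC MODEL WITH FLUCTUATING LOADS

### 2.1 DERC model and DAD algorithm

There are $n\ge2$ agents and $m$ traded carriers; in [1], $m=2$. The communication graph is undirected and connected, with Laplacian $L$, and $\mathbf L=L\otimes I_m$. Agent $i$ has an operating region $\Omega_i\subset\mathbb R^m$. The *aggregate region* is the Minkowski sum $\Omega=\Omega_1+\dots+\Omega_n$.

In round $k$, agent $i$ has cost $f_i^k$ and load $d_i^k$. The DERC problem is to minimize $\sum_if_i^k(x_i)$ subject to $x_i\in\Omega_i$ and $\sum_i(x_i-d_i^k)=0$. With the current data inserted, the DAD updates for $k\ge1$ are

$$y^k=y^{k-1}+\tfrac1\alpha\left[2x^{k-1}-x^{k-2}-d^k+\mathbf L(2z^{k-1}-z^{k-2})\right],\tag{1}$$

$$z^k=z^{k-1}-\tfrac1\beta\mathbf Ly^k,\tag{2}$$

$$x_i^k=\arg\min_{x\in\Omega_i}\left\{f_i^k(x)+\langle y_i^k,x\rangle+\gamma\|x-x_i^{k-1}\|^2\right\}.\tag{3}$$

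Any $\alpha,\beta,\gamma>0$ with $\alpha\beta>\|L\|^2$ are allowed. This includes the choice $\alpha=\gamma=2$, $\beta=2\|L\|^2$ of [1].

**Assumption 1.** For a given $M\ge1$:

(a) Each $\Omega_i$ is nonempty, compact and convex, and lies in the ball of radius $M$ about the origin.

(b) Each $f_i^k:\mathbb R^m\to\mathbb R$ is convex, and its subgradients at points of $\Omega_i$ have norm at most $M$.

(c) $\|d_i^k\|\le2M$, and the total load $D^k=\sum_id_i^k$ lies in $\Omega$.

(d) $x_i^{-1}=x_i^0\in\Omega_i$, $z^{-1}=z^0$, and $\|y_i^0\|,\|z_i^0\|\le M$.

This assumption is in force throughout. A choice of costs, loads and initial state satisfying it is called a *scenario*.

### 2.2 Accumulated imbalance

Let $X^k=\sum_ix_i^k$ and $S^0=0$. The accumulated imbalance and its worst case are

$$S^k=\sum_{l=1}^k(D^l-X^l),\qquad B(T)=\sup_{\text{scenarios}}\ \max_{k\le T}\|S^k\|.\tag{4}$$

A scenario has *reserve margin* $\rho$ if $\Omega$ contains the ball of radius $\rho$ about every $D^k$. Let $B_\rho$ be the supremum of $\|S^k\|$ over all such scenarios and all $k$.

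All lower bounds use loads of period two. A *shuttle* with amplitude $\delta\in(0,M]$, unit direction $t\in\mathbb R^m$ and total load $D\in\Omega$ is

$$d^k=\tfrac1n\mathbf 1\otimes D+(-1)^k\delta\,(\chi_i-\chi_j)\otimes t,\qquad i\ne j.\tag{5}$$

The *basic parameters* are $m$, the graph, $\alpha,\beta,\gamma$ and $M$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the basic parameters and, in lower bounds, on $\delta$.

## 3 ANALYSIS OF THE ACCUMULATED IMBALANCE

### 3.1 Preliminary

The optimality condition of (3) gives $g_i^k\in\partial f_i^k(x_i^k)$ such that

$$p_i^k:=-y_i^k-g_i^k-2\gamma(x_i^k-x_i^{k-1})\in N_i(x_i^k).\tag{6}$$

**Lemma 1.** *There is $E>0$, depending only on the basic parameters, such that for every scenario, every $i$ and every $k\ge1$,*

$$\|\alpha n\,y_i^k+S^k\|\le E,\qquad\|\alpha n\,p_i^k-S^k\|\le E.\tag{7}$$

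**Proof.** Let $\bar y^k=\frac1n\sum_iy_i^k$. Summing (1) over agents and rounds gives
$$\alpha n(\bar y^k-\bar y^0)=-S^k-(X^k-X^{k-1}).$$
Put $A=I-L^2/(\alpha\beta)$ and $\xi^k=2x^{k-1}-x^{k-2}-d^k$. Eliminating $z$ from (1) and (2) gives

$$y^{k+1}=(A\otimes I_m)(2y^k-y^{k-1})+(\xi^{k+1}-\xi^k)/\alpha,\qquad k\ge2.\tag{8}$$

On $\mathbf 1^\perp$, each eigenvalue $a$ of $A$ lies in $(0,1)$, and the roots of $\lambda^2-2a\lambda+a$ have modulus $\sqrt a<1$. Thus (8) is exponentially stable on the zero-sum subspace. Since $y^1$, $y^2$ and all $\xi^k$ are uniformly bounded, so is $y_i^k-\bar y^k$. This proves the first inequality, and the second follows from (6). ∎

**Remark 1.** By (7), every result on $S^k$ is also a result on the size of the multipliers. Moreover, write $D^k=\sum_iw_i$ with $w_i\in\Omega_i$. Then (6) and (7) give
$$\|S^k\|^2-\|S^{k-1}\|^2\le2\sum_i\langle S^k,w_i-x_i^k\rangle\le4nEM .$$
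With a reserve margin, the right side can be reduced by $2\rho\|S^k\|$. This is the standard drift argument of [7, 8], and it yields

$$B(T)\le C\sqrt T,\qquad B_\rho\le C/\rho.\tag{9}$$

Next, consider a shuttle and set
$$b=-\tfrac2\alpha(I+3A)^{-1}(\chi_i-\chi_j)\in\mathbf 1^\perp .$$
Substitution shows that $(-1)^k\delta\,b\otimes t$ solves (8) when $x^k$ is constant. Fix $i$ and put $v=\chi_i-\mathbf 1/n$. The sum of $b_i$ over the $n-1$ choices of $j$ is
$$-\tfrac{2n}\alpha\,v^{\mathsf T}(I+3A)^{-1}v\le-\tfrac{n}{2\alpha}\|v\|^2=-\tfrac{n-1}{2\alpha}.$$
Hence some $j\ne i$ gives

$$|b_i|\ge1/(2\alpha).\tag{10}$$

From now on $j$ is chosen in this way, and (5) is called a shuttle *at agent $i$*. The next lemma shows that the multipliers must oscillate when the dispatch is nearly at rest.

**Lemma 2.** *For every $\tau\in(0,1]$ there are $\zeta\in(0,\tau]$ and an integer $k_0\ge5$, depending only on $\tau$ and the basic parameters, with the following property. Consider a shuttle and points $x_a^*$ with $\|D-\sum_ax_a^*\|\le\zeta$. If $k\ge k_0$ and $\|x_a^l-x_a^*\|\le\zeta$ for all $a$ and all $k-k_0<l\le k$, then*

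$$\|y_a^l-\bar y^k-(-1)^l\delta b_at\|\le\tau\qquad\text{for all }a\text{ and }l\in\{k-1,k\}.\tag{11}$$

**Proof.** The sequence $w^l=y^l-\mathbf 1\otimes\bar y^l-(-1)^l\delta\,b\otimes t$ is zero-sum and uniformly bounded. It satisfies (8) with the input replaced by the zero-sum part of $(2x^l-3x^{l-1}+x^{l-2})/\alpha$. This input is $O(\zeta)$ for $k-k_0+3\le l\le k$. Exponential stability gives
$$\|w^{k-1}\|,\ \|w^k\|\le C(\lambda_0^{k_0}+\zeta)$$
for a fixed $\lambda_0<1$. In addition, $\alpha n(\bar y^k-\bar y^{k-1})=2X^{k-1}-X^{k-2}-D=O(\zeta)$. It remains to take $k_0$ large and $\zeta$ small. ∎

This oscillation can force a recurring deficit, as the following lemma shows.

**Lemma 3.** *There are constants $\zeta\in(0,1]$, $c$ and $C$ with the following property. Let the costs be constant in time. Let $i,i'$ be agents such that either $f_i=f_{i'}=0$, or $i=i'$ and $f_i$ has an $M$-Lipschitz gradient on $\Omega_i$. Let $u,t$ be unit vectors, let $x_a^*$ maximize $\langle u,\cdot\rangle$ on $\Omega_a$, and let $\varepsilon>0$ and $\eta\in(0,1]$. Suppose that, for every agent $a$, every $x\in\Omega_a$ with $\Delta_a(u,x)<\eta$ satisfies:*

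*(a) $\|x-x_a^*\|\le\zeta$;*

*(b) if $a=i$, then $\langle p,t\rangle\le\varepsilon\|p\|$ for all $p\in N_a(x)$;*

*(c) if $a=i'$, then $\langle p,t\rangle\ge-\varepsilon\|p\|$ for all $p\in N_a(x)$.*

*Then any shuttle at $i$ with direction $t$ and $\|D-\sum_ax_a^*\|\le c\eta$ gives, for every initial state and every $T\ge1$,*

$$\max_{k\le T}\|S^k\|\ge c\min\{1/\varepsilon,\ \eta T\}-C.\tag{12}$$

**Proof.** Choose $\tau\in(0,1]$ so that $\tau':=(2+M+4\gamma)\tau<\delta/(4\alpha)$. Take $\zeta,k_0$ from Lemma 2, and require $c\le\min\{\zeta,1/(2k_0)\}$.

Let $Y$ be the left side of (12). By (7), $\|p_a^l\|\le(Y+E)/(\alpha n)$ for $l\le T$. If $\varepsilon(Y+E)>\alpha n\tau$, then (12) holds. We may therefore assume that $\varepsilon\|p_a^l\|\le\tau$ for all $a$ and all $l\le T$.

Suppose that all deficits $\Delta_a(u,x_a^l)$ are below $\eta$ during $k_0$ consecutive rounds ending at $k\le T$. Put $\bar p=-\bar y^k-\nabla f_i(x_i^*)$. By (a), (6) and (11),
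$$\|p_a^l-\bar p+(-1)^l\delta b_at\|\le(1+M+4\gamma)\tau,\qquad a\in\{i,i'\},\quad l\in\{k-1,k\}.$$
Applying (b) and (c) for both parities of $l$ gives
$$\langle\bar p,t\rangle+\delta|b_i|\le\tau',\qquad\langle\bar p,t\rangle-\delta|b_{i'}|\ge-\tau'.$$
Hence $\delta|b_i|\le2\tau'<\delta/(2\alpha)$, contradicting (10).

Thus every $k_0$ consecutive rounds up to $T$ contain a deficit of at least $\eta$. Deficits are nonnegative, so

$$Y\ge\langle u,S^T\rangle=\sum_{l=1}^T\sum_a\Delta_a(u,x_a^l)+T\Big\langle u,D-\sum_ax_a^*\Big\rangle\ge\eta\Big\lfloor\frac T{k_0}\Big\rfloor-\frac{\eta T}{2k_0}.\tag{13}$$

This proves (12). ∎

### 3.2 Boundedness criterion

**Theorem 1.** *For any $m$, $\sup_TB(T)<\infty$ if and only if every $\Omega_i$ is a polytope.*

*Moreover, suppose that some $\Omega_i$ is not a polytope. Fix any time-independent costs and initial state satisfying Assumption 1, any $\delta\in(0,M]$, and any $Y>0$. Then some shuttle of amplitude $\delta$ gives $\sup_k\|S^k\|>Y$.*

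**Proof.** Steps 1 and 2 treat polytopes. Steps 3 and 4 prove the second assertion.

**Step 1:** Let $\mathcal Q$ consist of $\mathbb R^m$ and all intersections of cones $N_i(x)$, where $1\le i\le n$ and $x\in\Omega_i$. This is a finite family of polyhedral cones. By Hoffman's error bound [15], there is $\kappa$ such that
$$\operatorname{dist}(p,Q\cap Q')\le\kappa\,[\operatorname{dist}(p,Q)+\operatorname{dist}(p,Q')]$$
for all $p\in\mathbb R^m$ and $Q,Q'\in\mathcal Q$. Choose weights recursively, with $w(\mathbb R^m)=0$ and
$$w(Q')>w(Q)+\kappa^2\big(\sqrt{w(Q)}+E\big)^2\qquad\text{whenever }Q'\subsetneq Q.$$
With $P_Q$ denoting projection onto $Q$, define
$$V(p)=\max_{Q\in\mathcal Q}\{\|P_Qp\|^2+w(Q)\}=\|p\|^2-\min_{Q\in\mathcal Q}\{\operatorname{dist}^2(p,Q)-w(Q)\}.$$
Taking $Q=\mathbb R^m$ shows that $V(p)\ge\|p\|^2$.

**Step 2:** Let $Q$ attain $V(S^k)$. Comparison with $\mathbb R^m$ gives $\operatorname{dist}^2(S^k,Q)\le w(Q)$. By (7), $\operatorname{dist}(S^k,N_i(x_i^k))\le E$. If $Q'=Q\cap N_i(x_i^k)$ were smaller than $Q$, we would have
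$$\operatorname{dist}^2(S^k,Q')-w(Q')<-w(Q)\le\operatorname{dist}^2(S^k,Q)-w(Q),$$
contrary to the choice of $Q$.

Hence $v=P_QS^k$ lies in every $N_i(x_i^k)$. Since $D^k\in\Omega$, it follows that $\langle v,S^k-S^{k-1}\rangle\le0$. Using $\|P_Qp\|^2=\max_{v'\in Q}\{2\langle v',p\rangle-\|v'\|^2\}$, we obtain
$$\|P_QS^{k-1}\|^2\ge2\langle v,S^{k-1}\rangle-\|v\|^2\ge2\langle v,S^k\rangle-\|v\|^2=\|P_QS^k\|^2 .$$
Thus $V(S^k)\le V(S^{k-1})$, and $\|S^k\|^2\le V(0)$ in every scenario.

**Step 3:** Now suppose that $\Omega_i$ is not a polytope. Support functions are differentiable almost everywhere. Hence, for almost every unit vector $u$, each $\Omega_a$ has a unique maximizer $x_a(u)$ of $\langle u,\cdot\rangle$. These $u$ give infinitely many distinct points $x_i(u)$. Otherwise, the support function of $\Omega_i$ would agree with that of a polytope on a dense set, and so everywhere.

The map $G(x)=\partial f_i(x)+N_i(x)$ is monotone, with convex values and closed graph. By monotonicity, an interior point of $G(x)$ belongs to no $G(x')$ with $x'\ne x$. Therefore the compact convex sets
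$$K(u)=G(x_i(u))\cap\{p:\|p\|\le(Y+E)/(\alpha n)\}$$
include sets of arbitrarily small volume.

The Rogers–Shephard inequality [16] states that $\operatorname{vol}(K-K)\le\binom{2m}m\operatorname{vol}K$ for compact convex $K\subset\mathbb R^m$. Consequently, for some $u$ the convex set $K(u)-K(u)$ does not contain the sphere of radius $2\delta|b_i|$ about the origin. Choose a unit vector $t$ with

$$2\delta b_it\notin K(u)-K(u).\tag{14}$$

**Step 4:** Apply the shuttle at $i$ with direction $t$ and $D=\sum_ax_a(u)$. Suppose that $\|S^k\|\le Y$ for all $k$. By the identity in (13), the deficits are summable. Compactness and uniqueness of the maximizers give $x_a^k\to x_a(u)$. Lemma 2, applied for every $\tau$, then yields
$$y_i^{2k}-y_i^{2k-1}\to2\delta b_it .$$
By (6) and (7), the sequence $-y_i^k$ is bounded and all its cluster points lie in $K(u)$. This contradicts (14). ∎

**Remark 2.** Steps 1 and 2 use only that the normal cones come from a finite polyhedral family. They therefore also cover time-varying regions $\{x:G_ix\le h_i^k\}$ with fixed matrices $G_i$, if Assumption 1 holds in every round. In the linear device model of [1], changes of heat loads and capacity limits are of this kind.

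### 3.3 Growth law for two carriers

Let $m=2$ and $e(\theta)=(\cos\theta,\sin\theta)$. For a planar compact convex set $K$, let $\mu_K$ be its boundary length measure, parametrized by the angle of the outer normal. Each edge of a polygon gives an atom, a segment gives two atoms, and a disk of radius $R$ gives $R\,d\varphi$.

Three standard facts are used [17]. The measure is additive under Minkowski sums. Its total mass is the perimeter, which for $\Omega$ is at most $P:=2\pi nM$. Finally, if $x,x'\in K$ have outer normals $e(\theta),e(\psi)$ with $\theta<\psi\le\theta+\pi$, then

$$x'-x=\int e(\varphi+\tfrac\pi2)\,d\nu(\varphi)\quad\text{for some measure }\nu\text{ with }\mu_K|_{(\theta,\psi)}\le\nu\le\mu_K|_{[\theta,\psi]}.\tag{15}$$

For $0<\varepsilon\le\pi/2$, define

$$\ell_K^\pm(\theta,\varepsilon)=\int_{0<\pm(\varphi-\theta)\le\varepsilon}|\sin(\varphi-\theta)|\,d\mu_K(\varphi),\qquad h_K(\varepsilon)=\sup_\theta\min\{\ell_K^+(\theta,\varepsilon),\ell_K^-(\theta,\varepsilon)\},\tag{16}$$

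and set

$$W_K(T)=\inf_{0<\varepsilon\le1}\left\{\frac1\varepsilon+T\,h_K(\varepsilon)\right\}.\tag{17}$$

Thus $h_K(\varepsilon)$ measures the deficit that arises whichever way a price direction is tilted by $\varepsilon$. It is nondecreasing in $\varepsilon$. Write $\ell_a^\pm=\ell_{\Omega_a}^\pm$, so that $\ell_\Omega^\pm=\sum_a\ell_a^\pm$.

**Lemma 4.** *Let $u=e(\theta)$ and $x\in\Omega_a$.*

*(a) Suppose that $e(\theta\pm\psi)\in N_a(x)$ with $0\le\psi\le\pi$. Then $\Delta_a(u,x)\le\ell_a^\pm(\theta,\varepsilon)$ if $\psi\le\varepsilon$, and $\Delta_a(u,x)\ge\ell_a^\pm(\theta,\varepsilon)$ if $\psi>\varepsilon$.*

*(b) If $x^*$ maximizes $\langle u,\cdot\rangle$ on $\Omega_a$ and $0<s\le1$, then*
$$\|x-x^*\|\le\mu_\Omega([\theta-s,\theta+s])+2\Delta_a(u,x)/s .$$

**Proof.** Part (a) follows by taking the inner product of (15), or of its mirror image, with $u$.

For (b), let $t=e(\theta+\pi/2)$, and let $x_s\in\Omega_a$ have outer normal $e(\theta+s)$. The inequality $\langle e(\theta+s),x-x_s\rangle\le0$ gives
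$$\langle t,x-x_s\rangle\le\cot s\,\langle u,x_s-x\rangle\le\Delta_a(u,x)/s .$$
By (15), $\|x_s-x^*\|\le\mu_\Omega([\theta,\theta+s])$. Repeating the argument at $\theta-s$, we get
$$|\langle t,x-x^*\rangle|\le\mu_\Omega([\theta-s,\theta+s])+\Delta_a(u,x)/s.$$
The remaining component is $|\langle u,x-x^*\rangle|=\Delta_a(u,x)$. ∎

**Theorem 2.** *Let $m=2$ and $\delta\in(0,M]$. The following hold with constants independent of the regions.*

*(a) For all $T\ge1$,*

$$c\,W_\Omega(T)-C\le B(T)\le C\,W_\Omega(T).\tag{18}$$

*The lower bound is reached with zero costs by a shuttle of amplitude $\delta$, which may depend on $T$.*

*(b) Fix time-independent costs such that $f_i$ has an $M$-Lipschitz gradient on $\Omega_i$. For every $T\ge1$, some shuttle of amplitude $\delta$ gives $\max_{k\le T}\|S^k\|\ge c\,W_{\Omega_i}(T)-C$.*

*(c) Let $\Omega$ contain a disk of radius $1/M$, and let $0<\rho\le1/M$ and $0<\varepsilon\le1$. If $4h_\Omega(\varepsilon)\le\rho$, then $B_\rho\le C/\varepsilon$. If $h_\Omega(\varepsilon)\ge C\rho$, then $B_\rho\ge c/\varepsilon-C$.*

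The upper bound uses a Lyapunov function with polygonal level sets, in the spirit of the invariant regions of [10, 14].

**Proof.** **Step 1 (directions of small deficit).** Fix $\varepsilon\in(0,1]$ and put $r=\varepsilon/4$. We show that within $3r/4$ of every angle $\theta_0$ there is an angle $\theta$ with

$$\ell_\Omega^+(\theta,r)+\ell_\Omega^-(\theta,r)\le4h_\Omega(\varepsilon).\tag{19}$$

Let $I=[\theta_0-2r,\theta_0+2r]$. The continuous function $v\mapsto\int_I\sin(\varphi-v)\,d\mu_\Omega$ is nonnegative at the left end of $I$ and nonpositive at the right end, so it has a zero $v\in I$. The contributions of the two sides of $v$ have equal absolute value, and are bounded by $\ell_\Omega^+(v,\varepsilon)$ and $\ell_\Omega^-(v,\varepsilon)$, respectively. Hence
$$\int_I|\sin(\varphi-v)|\,d\mu_\Omega\le2h_\Omega(\varepsilon).$$

If $|v-\theta_0|\le3r/4$, take $\theta=v$. Otherwise, take $\theta$ at distance $3r/4$ from $\theta_0$, on the side opposite to $v$. Then $|\varphi-\theta|\le r$ implies $\varphi\in I$ and $|\varphi-v|\ge r/2\ge|\varphi-\theta|/2$. Therefore $|\sin(\varphi-\theta)|\le2|\sin(\varphi-v)|$. In both cases, (19) follows.

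**Step 2 (upper bounds).** By Step 1, there is a finite set $\Theta$ of angles satisfying (19) such that every angle is within $7r/8$ of $\Theta$. Define
$$U(p)=\max_{\theta\in\Theta}\langle e(\theta),p\rangle,\qquad\text{so that}\quad\|p\|/2\le U(p)\le\|p\|.$$
Consider a scenario with margin $\rho\ge0$, and a round with $\|S^k\|\ge16E/r$. Let $\theta$ attain $U(S^k)$. Then $e(\theta)$ is within angle $7r/8$ of $S^k$. By (7), every $p_a^k$ is nonzero and within angle $\arcsin(r/16)\le r/8$ of $S^k$.

Thus every $x_a^k$ has an outer normal within angle $r$ of $e(\theta)$. Lemma 4(a) and (19) give
$$U(S^k)-U(S^{k-1})\le\langle e(\theta),D^k-X^k\rangle\le\sum_a\Delta_a(e(\theta),x_a^k)-\rho\le4h_\Omega(\varepsilon)-\rho .$$
In all other rounds, $U(S^k)<16E/r$. By induction,

$$\|S^k\|\le128E/\varepsilon+2k\max\{4h_\Omega(\varepsilon)-\rho,\ 0\}.\tag{20}$$

This proves the upper bounds in (a) and (c).

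**Step 3 (choice of the shuttle).** For (a) and (c), take $K=\Omega$ and zero costs. For (b), take $K=\Omega_i$. Fix $\varepsilon\in(0,1]$ with $H:=h_K(\varepsilon)>0$, and note that $H\le P\varepsilon$.

Choose $\theta_0$ with $\ell_K^\pm(\theta_0,\varepsilon)>H/2$. The positive part of the sine is 1-Lipschitz, and $H/(4P)\le\varepsilon/4$. Hence

$$\ell_K^\pm(\theta,3\varepsilon/2)\ge H/2-P|\theta-\theta_0|\ge H/4\qquad\text{if }|\theta-\theta_0|\le H/(4P).\tag{21}$$

Take $\zeta$ from Lemma 3, and divide this interval of angles into $J=\lceil2P/\zeta\rceil$ equal pieces. The interior of one piece has $\mu_\Omega$-mass at most $\zeta/2$. Let $\theta$ be its midpoint, and put
$$s=\frac H{8PJ},\qquad\eta=\min\Big\{\frac{\zeta s}4,\frac H{4n}\Big\},\qquad u=e(\theta),\qquad t=e(\theta+\tfrac\pi2).$$
Then $cH\le\eta\le1$ and $\mu_\Omega([\theta-s,\theta+s])\le\zeta/2$. Let $x_a^*$ be any maximizers of $\langle u,\cdot\rangle$. Lemma 4(b) gives condition (a) of Lemma 3.

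By (21) and additivity, there are agents $i,i'$ with
$$\ell_i^+(\theta,3\varepsilon/2)\ge\eta,\qquad\ell_{i'}^-(\theta,3\varepsilon/2)\ge\eta .$$
When $K=\Omega_i$, both are taken to be the given agent $i$. If $\Delta_i(u,x)<\eta$, Lemma 4(a) excludes outer normals at $x$ with angles in $(\theta+3\varepsilon/2,\theta+\pi]$. This gives condition (b) of Lemma 3 with $3\varepsilon/2$ in place of $\varepsilon$. Condition (c) follows symmetrically. Therefore, whenever $\|D-\sum_ax_a^*\|\le cH$, the shuttle at $i$ with direction $t$ gives

$$\max_{k\le T}\|S^k\|\ge c\min\{1/\varepsilon,\ T\,h_K(\varepsilon)\}-C.\tag{22}$$

**Step 4 (lower bounds).** Parts (a) and (b) are trivial if $W_K(T)<2$. Otherwise, take $\varepsilon=2/W_K(T)$. By (17), $T\,h_K(\varepsilon)\ge W_K(T)/2$, so (22) with $D=\sum_ax_a^*$ proves both parts.

For (c), let $D_0$ be the centre of the given disk, and take
$$D=(1-\rho M)\sum_ax_a^*+\rho M\,D_0 .$$
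This load has margin $\rho$ and is within $2nM^2\rho$ of $\sum_ax_a^*$. Thus (22) applies if $H\ge C\rho$ with $C$ large enough. Letting $T\to\infty$ completes the proof. ∎

**Remark 3.** With zero costs, the problem of every single round has a saddle point with $y=0$. The growth in Theorem 2(a) is therefore caused by the fluctuation, and not by a lack of Lagrange multipliers.

**Corollary 1.** *For $m=2$ and any fixed regions, $B(T)=o(\sqrt T)$. Conversely, for every positive function $\Lambda(T)=o(\sqrt T)$ there are planar regions with $\limsup_TB(T)/\Lambda(T)=\infty$.*

**Proof.** By (16),
$$h_\Omega(\varepsilon)\le\varepsilon\sup_\theta\min\{\mu_\Omega((\theta,\theta+\varepsilon]),\ \mu_\Omega([\theta-\varepsilon,\theta))\}.$$
Let $\theta_k\to\theta$ and $\varepsilon_k\to0$. At least one of the two intervals at $\theta_k$ omits $\theta$. It lies in a shrinking punctured neighbourhood of $\theta$, so its mass tends to zero. By compactness of the circle, $h_\Omega(\varepsilon)=o(\varepsilon)$. Taking $\varepsilon=\lambda/\sqrt T$ in (17) gives $\limsup_TW_\Omega(T)/\sqrt T\le1/\lambda$ for every $\lambda>0$.

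For the converse, choose integers $T_j$, $j\ge1$, with $\Lambda(T_j)+1\le4^{-j}\sqrt{T_j}$, and set $\theta_j=2^j/\sqrt{T_j}\le1$. Let $\Omega_1$ be the Minkowski sum, over all $j$, of two centred segments of length $4^{-j}$ meeting at angle $\theta_j$. The other regions are arbitrary. For $\varepsilon\ge\theta_j/2$ we have $h_\Omega(\varepsilon)\ge4^{-j}\sin(\theta_j/2)$. Hence
$$W_\Omega(T_j)\ge\min\{2/\theta_j,\ 4^{-j-1}T_j\theta_j\}=2^{-j-2}\sqrt{T_j}\ge2^{j-2}(\Lambda(T_j)+1),$$
and (18) applies. ∎

### 3.4 Comparison with three carriers

With one carrier, all regions are intervals, and $B(T)$ is bounded by Theorem 1. With two carriers, the order $\sqrt T$ in (9) is never attained by fixed regions. A third carrier changes this.

**Theorem 3.** *Let $m=3$, $M\ge2$ and $q(\varphi)=(\cos\varphi,\sin\varphi,1)$. Take*
$$\Omega_1=\{\lambda q(0):0\le\lambda\le1\},\qquad\Omega_2=\{(r\cos\psi,r\sin\psi,s):0\le r\le s\le1,\ \psi\in\mathbb R\},$$
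*and $\Omega_a=\{0\}$ for $a>2$. Then $c\sqrt T-C\le B(T)\le C\sqrt T$ for all $T\ge1$.*

**Proof.** The upper bound is (9). For the lower bound, we apply Lemma 3 with zero costs, $i=1$ and $i'=2$. Put $\omega=1/(5\sqrt T)$, choose $\varphi$ with $1-\cos\varphi=2\omega$, and set
$$\tilde u=(\cos\varphi,\sin\varphi,\omega-1),\qquad u=\tilde u/\|\tilde u\|,\qquad t=q(0)/\sqrt2 .$$
Direct calculation gives $x_1^*=0$, $x_2^*=q(\varphi)$, and
$$\|\tilde u\|\,\Delta_1(u,\lambda q(0))=\lambda\omega,$$
$$\|\tilde u\|\,\Delta_2(u,x)=\omega(1-s)+(s-r)+r\,(1-\cos(\psi-\varphi)).$$
Let $\eta=\sigma\omega/2$ for a constant $\sigma\in(0,1/4]$. Since $\|\tilde u\|\le2$, a deficit below $\eta$ forces $\lambda<\sigma$ for agent 1. For agent 2, it forces
$$1-s<\sigma,\qquad r>1-2\sigma\ge\tfrac12,\qquad1-\cos(\psi-\varphi)<2\sigma\omega .$$
Condition (a) therefore holds when $\sigma$ is small in terms of $\zeta$. Condition (b) holds because $\lambda<1$ implies $\langle p,q(0)\rangle\le0$ for all $p\in N_1(\lambda q(0))$.

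For (c), since $r>0$, every $p\in N_2(x)$ has the form
$$p=\lambda_1(\cos\psi,\sin\psi,-1)+\lambda_2(0,0,1),\qquad\lambda_1,\lambda_2\ge0,$$
and $\lambda_1\le\|p\|$. Thus $\langle p,q(0)\rangle\ge-(1-\cos\psi)\|p\|$. Moreover,
$$1-\cos\psi\le2(1-\cos(\psi-\varphi))+2(1-\cos\varphi)\le5\omega .$$
Condition (c) holds with $\varepsilon=5\omega$. With $D=\sum_ax_a^*$, inequality (12) now gives $B(T)\ge c\sqrt T-C$. ∎

## 4 CASE STUDIES

In this section, Theorem 2 is evaluated analytically for three types of electricity–gas regions. The constants implied by $\asymp$ may depend on the regions.

### 4.1 Case 1: Polygonal regions

The device constraints in [1] are linear, so the resulting regions are polygons and a finite store suffices. Suppose that $\Omega$ is not a single point, and let $\theta_{\min}$ be the smallest angle between two distinct edge normals of $\Omega$. By (16), $h_\Omega(\varepsilon)=0$ exactly when $\varepsilon<\theta_{\min}/2$. Hence $W_\Omega(T)$ increases to $\max\{1,2/\theta_{\min}\}$, and

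$$c/\theta_{\min}-C\le\sup_TB(T)\le C/\theta_{\min}.\tag{23}$$

The two edges may belong to different agents. For example, let each of two agents have a unit box of generation and gas supply, together with a gas-to-power unit. Suppose that these units add the segments from the origin to $(1,-2)$ and to $(1+s,-2)$, respectively. By (23), the worst-case storage requirement has order $1/s$ as $s\downarrow0$, although it is finite at $s=0$. Nearly equal conversion efficiencies are thus much worse than equal ones.

### 4.2 Case 2: Disks and polygons

The second test system of [1] has three disks and one triangle. More generally, let all regions be disks or polygons, where $\Omega_1$ is a disk of radius $R_1\ge1/M$. Let $R$ be the sum of the radii. Then $\mu_\Omega$ is $R\,d\varphi$ plus finitely many atoms, so $h_\Omega(\varepsilon)=R(1-\cos\varepsilon)$ for small $\varepsilon$. Theorem 2 gives

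$$B(T)\asymp T^{1/3}\quad(T\to\infty),\qquad B_\rho\asymp\rho^{-1/2}\quad(\rho\downarrow0).\tag{24}$$

Here one shuttle works for all horizons. Fix time-independent costs such that $f_1$ has an $M$-Lipschitz gradient on $\Omega_1$. Choose an angle $\theta$ that is not an atom of $\mu_\Omega$, and $s\in(0,1]$ with $\mu_\Omega([\theta-s,\theta+s])\le\zeta/2$. By Lemma 4, Lemma 3 applies for every $\varepsilon\in(0,1]$ with
$$i=i'=1,\qquad u=e(\theta),\qquad t=e(\theta+\tfrac\pi2),\qquad\eta=\min\{\zeta s/4,\ R_1(1-\cos\varepsilon)\}.$$
The shuttle with $D=\sum_ax_a^*$ does not depend on $\varepsilon$. Taking $\varepsilon=T^{-1/3}$ shows that this single periodic load gives $\max_{k\le T}\|S^k\|\asymp T^{1/3}$. In particular, the multipliers are unbounded.

### 4.3 Case 3: Flatter smooth regions

Let every region be $\{(v_1,v_2):|v_1|^q+|v_2|^q\le1\}$ with $q\ge2$. At angular distance $\varphi$ from the nearest coordinate direction, the density of $\mu_\Omega$ has order $\varphi^{1/(q-1)-1}$. Hence $h_\Omega(\varepsilon)\asymp\varepsilon^{q/(q-1)}$, and
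$$B(T)\asymp T^{(q-1)/(2q-1)}\qquad(T\to\infty).$$
Every exponent in $[1/3,1/2)$ therefore occurs.

## 5 CONCLUSION

This paper determines when the DAD algorithm is robust to bounded, feasible load fluctuations that continue indefinitely. For compact convex regions and bounded marginal costs, a finite store covers all scenarios exactly when the regions are polytopes. For two carriers, the storage needed over $T$ rounds is, up to constants, $\inf_{0<\varepsilon\le1}\{1/\varepsilon+T\,h_\Omega(\varepsilon)\}$, which is always $o(\sqrt T)$. With three carriers, the order $\sqrt T$ can occur.

These are worst-case results. The lower bounds use loads that alternate in every round, with a total on or near the capacity boundary. A growth law for arbitrary regions with three or more carriers, and the corresponding question for random loads, are not settled here.

## LIST OF ABBREVIATIONS

| | |
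|---|---|
| DAD | Distributed accelerated descent |
| DERC | Distributed energy resource coordination |
| MA-IES | Multi-agent integrated energy system |
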